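\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\eps{\epsilon}
\newcommand{\cl}{\overline{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dv}{div}

\title{Harmonic Concave Functions: Isoperimetry from the Second Derivative Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Deshpande and Vempala showed that the isoperimetric inequality for logconcave densities extends, at the cost of a factor of two, to all $(1/(n-1))$-harmonic-concave densities in $\R^n$. Their argument rests on the localization lemma. We give a short proof of their theorem, with the same constant and in the same generality, that involves no reduction to one dimension. We solve a linear Neumann problem, bound the gradient of the solution by the second derivative test at a single pair of points, and integrate by parts. We also show, by one example, that neither the exponent nor the constant can be improved in any dimension $n\ge 2$.
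\end{abstract}

\section{Introduction}

A random walk with small steps can sample a density quickly only if the density has no bottleneck, that is, only if two heavy sets that are far apart always have substantial mass between them. For $f:\R^n\to\R_+$ with $0<\int f<\infty$, write $\pi_f$ for the probability measure with density $f/\int f$, and write $d(S_1,S_2)$ for the infimum of the distances between points of $S_1$ and points of $S_2$. Logconcave functions have no bottlenecks:

\begin{theorem}[\cite{DF91,LS93}]\label{thm:lc}
If $f$ is logconcave and its support has diameter $D$, then every measurable partition of $\R^n$ into non-empty sets $S_1,S_2,S_3$ satisfies
\[
\pi_f(S_3)\ge\frac{2d(S_1,S_2)}{D}\min\{\pi_f(S_1),\pi_f(S_2)\}.
\]
\end{theorem}

Chandrasekaran, Deshpande and Vempala \cite{CDV09} determined how far the concavity assumption can be weakened. Their main theorem, on which their sampling algorithms are built, is Theorem~\ref{thm:main} below. The purpose of this paper is to prove it more simply.

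\subsection{From logconcave to harmonic-concave}

For $s>0$, a function $f:\R^n\to\R_+$ is \emph{$s$-harmonic-concave} if its support $K=\{f>0\}$ is convex and $f^{-s}$ is convex on $K$. These classes grow with $s$, and each contains the logconcave functions. The critical value for isoperimetry is $s=1/(n-1)$, and this class includes heavy-tailed examples such as the Cauchy density.

The proof in \cite{CDV09} reduces the inequality to a segment carrying the weight $f\ell^{n-1}$, with $\ell$ affine. It shows that this weight is unimodal, proves the inequality for a unimodal weight and one separating interval, and then passes to general separating sets. Most of the work lies in the first reduction, the localization lemma \cite{LS93,KLS95}. That lemma is proved by an infinite sequence of bisections, a limiting argument using the Brunn--Minkowski inequality, and a further reduction from concave to affine profiles. (See \cite{FG04} for an approach to localization through extreme points.)

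We know of no earlier proof of Theorem~\ref{thm:main} that avoids localization. In Riemannian language, its hypothesis is the curvature-dimension condition $CD(0,N)$ with $N=1$. Klartag's needle decomposition \cite{Kla17} and Milman's inequalities \cite{Mil17}, which rely on the regularity of isoperimetric minimizers, cover $N<1$ and $N\ge n$ and leave out this endpoint.

\subsection{The two-point maximum principle}

To bound the gradient of a solution $v$ of a differential equation, one can study a maximum of $v(y)-v(x)-\psi(\norm{y-x})$ for a concave function $\psi$. This is a classical method; see Ishii and Lions \cite{IL90}, and Chen and Wang \cite{CW94} for its counterpart in terms of couplings. The arguments closest to ours are those of Andrews and Clutterbuck \cite{AC13} and Andrews and Ni \cite{AN12}, who use it to obtain sharp spectral gaps. We treat the boundary as in \cite{AC13}.

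In the standard computation, $x$ and $y$ are moved perpendicularly to the segment between them at equal speeds. We move them at speeds $g(x)$ and $g(y)$, where $g=f^{-1/(n-1)}$. Each of the $n-1$ perpendicular directions then contributes an error, and the convexity of $g$ pays for exactly $n-1$ such errors. This choice amounts to multiplying the weighted Laplacian by $g^2$, a factor that already appears in Wylie's Laplacian comparison theorem for $CD(0,1)$ \cite{Wyl17}.

The other ideas we use also have precedents. Bounding a cut by exhibiting a flow is the easy half of continuous max-flow min-cut duality \cite{Str83}. Cabr\'e \cite{Cab08} proved the classical isoperimetric inequality starting from a linear Neumann problem. On graphs, M\"unch \cite{Mun23} derives isoperimetry from non-negative Ollivier curvature, which is a two-point condition on the Laplacian.

\subsection{Our results}

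Our main contribution is a new proof of the following inequality.

\begin{theorem}[{\cite[Theorem 4]{CDV09}}]\label{thm:main}
If $f:\R^n\to\R_+$ is $(1/(n-1))$-harmonic-concave and its support $K$ has diameter $D$, then every measurable partition of $\R^n$ into non-empty sets $S_1,S_2,S_3$ satisfies
\begin{equation}\label{eq:iso}
\pi_f(S_3)\ge\frac{d(S_1,S_2)}{D}\min\{\pi_f(S_1),\pi_f(S_2)\}.
\end{equation}
\end{theorem}

Beyond basic real analysis, the proof uses one textbook fact: the linear Neumann problem has a solution (Lemma~\ref{lem:neumann}). This fact is purely qualitative. It holds for all smooth positive densities on all smooth bounded connected domains, however poor their isoperimetry. The quantitative work is done in Proposition~\ref{prop:gradient}, by calculus.

We also give a short proof that the exponent is critical. It replaces the bound $Cn(1+\eps)^{-\eps n}$ of \cite[Theorem 5]{CDV09} by an arbitrarily small number in each fixed dimension. It shows as well that the factor of two between Theorems~\ref{thm:lc} and~\ref{thm:main} is necessary.

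\begin{theorem}\label{thm:limit}
Let $n\ge2$, $0\le\eps<n-1$ and $c\ge0$. Suppose that \eqref{eq:iso}, with its right side multiplied by $c$, holds for all $(1/(n-1-\eps))$-harmonic-concave functions on $\R^n$ and all partitions. Then $c\le1$ if $\eps=0$, and $c=0$ if $\eps>0$.
\end{theorem}

\section{Preliminaries}

We assume $n\ge2$, so that the exponent is finite; the case $n=1$ is treated in Section~\ref{sec:discussion}. Smooth means $C^\infty$. For an open set $\Omega$ with smooth boundary, $\nu$ denotes the outer unit normal. We call $\Omega$ \emph{regular} if it is also bounded and strictly convex, so that
\begin{equation}\label{eq:strict}
(y-x)\cdot\nu(y)>0\qquad\text{for all } y\in\partial\Omega,\ x\in\cl\setminus\{y\}.
\end{equation}
For a smooth positive function $f$ on $\cl$, the weighted Laplacian is
\[
Lv=\frac1f\dv(f\nabla v)=\Delta v+\nabla\log f\cdot\nabla v .
\]
The following existence statement is standard; see \cite[Chapter 7]{Fol95} or \cite[Section 6.7]{GT01}.

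\begin{lemma}\label{lem:neumann}
Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary. Let $f>0$ and $h$ be smooth on $\cl$, with $\int_\Omega hf=0$. Then there is $v\in C^2(\cl)$ with $Lv=h$ in $\Omega$ and $\partial_\nu v=0$ on $\partial\Omega$.
\end{lemma}

\section{Isoperimetry}

We first observe that a gradient bound gives isoperimetry after one integration by parts. We then verify the bound for harmonic-concave functions.

\begin{lemma}\label{lem:criterion}
Let $\Omega$ be regular, let $D>0$, and let $f$ be smooth and positive on $\cl$ and zero elsewhere. Suppose that for all $v\in C^2(\cl)$,
\begin{equation}\label{eq:criterion}
|Lv|\le1 \text{ in }\Omega\quad\text{and}\quad\partial_\nu v=0\text{ on }\partial\Omega
\qquad\Longrightarrow\qquad\norm{\nabla v}\le D\text{ in }\Omega .
\end{equation}
Then \eqref{eq:iso} holds.
\end{lemma}

\begin{proof}
Let $\delta=d(S_1,S_2)$ and $m=\min\{\pi_f(S_1),\pi_f(S_2)\}$; we may assume $m>0$. The $1$-Lipschitz function $\varphi(x)=\min\{d(x,S_1),\delta\}$ takes its minimum value $0$ on $S_1$ and its maximum value $\delta$ on $S_2$. Hence $\norm{\nabla\varphi}\le\one_{S_3}$ almost everywhere. Given a smooth $h$ with $|h|\le1$ and $\int h\,d\pi_f=0$, take $v$ from Lemma~\ref{lem:neumann}. Then
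\[
\int\varphi h\,d\pi_f=\int\varphi\,Lv\,d\pi_f=-\int\nabla\varphi\cdot\nabla v\,d\pi_f\le D\,\pi_f(S_3).
\]
The inequality between the outer terms extends to measurable $h$ with $|h|\le1$ and mean zero: apply it to $(h_k-c_k)/(1+|c_k|)$, where the $h_k$ are mollifications of $h$ and $c_k=\int h_k\,d\pi_f\to0$. For
\[
h=\frac{m}{\pi_f(S_2)}\one_{S_2}-\frac{m}{\pi_f(S_1)}\one_{S_1}
\]
it reads $\delta m\le D\,\pi_f(S_3)$.
\end{proof}

\subsection{Isoperimetry of harmonic-concave functions}

\begin{prop}\label{prop:gradient}
Let $\Omega$ be regular with diameter at most $D$, and let $f=g^{-(n-1)}$, where $g$ is smooth, positive and convex on $\cl$. Then \eqref{eq:criterion} holds.
\end{prop}

\begin{proof}
Subscripts on $v$ and $g$ denote partial derivatives. For this $f$,
\begin{equation}\label{eq:L}
g^2Lv=g^2\Delta v-(n-1)\,g\,\nabla g\cdot\nabla v .
\end{equation}
By shrinking $v$ and enlarging $D$ by factors arbitrarily close to $1$, we may assume that $|Lv|<1$ and that $D$ exceeds the diameter of $\Omega$. It suffices to show that
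\[
F(x,y)=v(y)-v(x)-\psi(\norm{y-x}),\qquad\text{where }\psi(r)=Dr-\frac{r^2}{2},
\]
is nowhere positive on $\cl\times\cl$, since $v$ is then $D$-Lipschitz.

Suppose that $F$ has a positive maximum, attained at $(x,y)$. Then $x\ne y$. Choose orthonormal coordinates with $y-x=re_n$, $r>0$, and put
\[
p=\psi'(r)=D-r>0,\qquad a=g(x),\qquad b=g(y).
\]
Neither point lies on $\partial\Omega$. Otherwise, moving it along the inner normal would leave $v$ unchanged to first order and, by \eqref{eq:strict}, decrease $\norm{y-x}$ to first order, so $F$ would increase. Thus $(x,y)$ is an interior maximum, and
\[
\nabla v(x)=\nabla v(y)=p\,e_n .
\]
Now apply the second derivative test. Moving one point at a time along $e_n$, and using $\psi''=-1$, we get
\begin{equation}\label{eq:along}
v_{nn}(y)\le-1,\qquad v_{nn}(x)\ge1 .
\end{equation}
For $i<n$, move the pair to $(x+ta\,e_i,\ y+tb\,e_i)$. The distance between the points becomes $\sqrt{r^2+t^2(b-a)^2}=r+t^2(b-a)^2/(2r)+O(t^4)$, so
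\begin{equation}\label{eq:across}
b^2v_{ii}(y)-a^2v_{ii}(x)\le p\,\frac{(b-a)^2}{r}.
\end{equation}
Finally, convexity gives $g_n(x)\le(b-a)/r\le g_n(y)$, and therefore
\begin{equation}\label{eq:convex}
b\,g_n(y)-a\,g_n(x)\ge\frac{(b-a)^2}{r}.
\end{equation}
Substituting \eqref{eq:along}, \eqref{eq:across} and \eqref{eq:convex} into \eqref{eq:L},
\[
b^2Lv(y)-a^2Lv(x)\le-(a^2+b^2)+(n-1)\,p\,\frac{(b-a)^2}{r}-(n-1)\,p\,\frac{(b-a)^2}{r}=-(a^2+b^2).
\]
This contradicts $|Lv|<1$.
\end{proof}

It remains to remove the smoothness assumptions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There is nothing to prove if $D=\infty$. Since $\int f>0$, the convex set $K$ has an interior point, which we take as the origin. Every non-empty compact $C\subset\operatorname{int}K$ lies in a regular $\Omega$ with $\cl\subset\operatorname{int}K$. (Let $\rho$ be the gauge of $K$ and fix $\max_C\rho<\theta<1$. Take $\Omega=\{x:\tilde\rho(x)+\eta\norm{x}^2<\theta\}$, with $\tilde\rho$ a close enough mollification of $\rho$ and $\eta>0$ small.)

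The convex function $g=f^{-1/(n-1)}$ is continuous and positive on $\operatorname{int}K$. So on $\cl$ its mollifications are smooth, positive and convex, and converge to it uniformly. Apply Proposition~\ref{prop:gradient} and Lemma~\ref{lem:criterion} to them and pass to the limit. This gives \eqref{eq:iso} for $f\one_\Omega$, with the same $D$ and the same partition. Now let $C$ exhaust $\operatorname{int}K$. Since $\partial K$ has measure zero, $\pi_f(\Omega)\to1$, and \eqref{eq:iso} follows for $f$.
\end{proof}

\subsection{The limit of isoperimetry}

As in \cite{CDV09}, the example is a cone carrying a negative power of an affine function. We cap the singularity at an adjustable height, which removes most of the computation.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $q=n-1-\eps$. For $0<\tau<1/2$ and $0<\eta<\tau-\tau^2$, let
\[
K=\{x: 0\le x_1\le1,\ \norm{(x_2,\dots,x_n)}\le\tau x_1\},\qquad
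f(x)=\max\{x_1-\tau^2,\eta\}^{-q}\,\one_K(x).
\]
Then $f$ is $(1/q)$-harmonic-concave and $1\le D\le1+2\tau$. The density of $x_1$ under $\pi_f$ is proportional to $w(t)=t^{n-1}\max\{t-\tau^2,\eta\}^{-q}$ on $[0,1]$, and
\[
\int_0^{\tau^2}w(t)\,dt=\frac{\tau^{2n}}{n\,\eta^{q}},\qquad\qquad
t^\eps\le w(t)\le(1-\tau)^{-q}\,t^\eps\quad\text{for }\tau\le t\le1 .
\]
Let $S_1=\{x_1\le\tau\}$, $S_2=\{x_1\ge2\tau\}$, and let $S_3$ be the slab between them. Choose $\eta$ so small that $\pi_f(S_1)\ge\pi_f(S_2)$. Then
\[
c\le\frac{D\,\pi_f(S_3)}{\tau\,\pi_f(S_2)}\le\frac{(1+2\tau)(1-\tau)^{-q}(2\tau)^\eps}{\int_{2\tau}^1t^\eps\,dt}.
\]
As $\tau\to0$, the right side tends to $1$ if $\eps=0$ and to $0$ if $\eps>0$.
\end{proof}

The same expression bounds $w(2\tau)/\int_{2\tau}^1w$. This is the boundary measure of the halfspace $S_2$ divided by the mass of the lighter side, which is the ratio considered in \cite[Theorem 5]{CDV09}.

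\subsection{Discussion}\label{sec:discussion}

For $n=1$ the exponent is infinite and the hypothesis is naturally read as quasi-concavity. The flow $f\nabla v$ in Lemma~\ref{lem:criterion} is then explicit: it is $V(t)=\int_{-\infty}^thf=-\int_t^\infty hf$. Since $f\le f(t)$ on at least one side of $t$, we have $|V|\le Df$, and the same integration by parts gives \eqref{eq:iso}. Proposition~\ref{prop:gradient} is the $n$-dimensional form of this observation.

For logconcave $f$, the standard equal-speed computation \cite{AC13,AN12} fits the same scheme. Replace $\psi$ by $\psi/2$, and move $x$ and $y$ together in the directions $e_i$, $i<n$, and oppositely along $e_n$. Together with the concavity of $\log f$, this gives $Lv(y)-Lv(x)\le-2$ at a positive maximum. So \eqref{eq:criterion} holds with $D/2$ in place of $D$, which yields Theorem~\ref{thm:lc}.

\end{document}
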